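# Daugman's count is a lower bound on the entropy of keys derived from Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Keys derived from laser speckle or iris images are usually formed from the signs of many correlated Gabor coefficients. The content of such a string is routinely estimated by Daugman's degrees-of-freedom count $N$, which is read off from the variance of the Hamming distance between independent strings. The count sees only pairs of bits, and for general sources it can be exponentially larger than the entropy.*

*We prove that the count is a true lower bound when the coefficients are centred and jointly Gaussian. For every covariance matrix the Shannon entropy of the signs is at least $N$ bits, and this is sharp. Suppose that a verifier holds the unquantized coefficients, perturbed by independent Gaussian noise of proportional covariance, with sign error rate $\delta$. Then the mutual information is at least $N[1-h(\delta)]$, where $h$ is the binary entropy. For large $N$, a key of almost this length can be extracted from one measurement, by a scheme that need not be efficient. Up to $\varepsilon N$, the entropy and mutual information bounds also hold in the exact random phase model of speckle. For this we assume a noiseless detector and Gabor filters of fixed shape and overlap that are much wider than a speckle. Examples show that the count does not bound the plain min-entropy, and that it fails for some non-Gaussian speckle sources.*

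**Keywords:** Physical Unclonable Function, speckle, Gabor transform, degrees of freedom, entropy, key extraction

## 1 Introduction

### 1.1 Counting the bits in a speckle key

An optical Physical Unclonable Function (PUF) is read by photographing the speckle pattern that it produces. Following Pappu et al. [1], one computes Gabor coefficients of the image and keeps their signs. Public helper data then turns this noisy string into a reproducible key [2]. Neighbouring coefficients are strongly correlated, so the length of the string says little about the length of a safe key.

Škorić [3] analysed this procedure in the random phase model of speckle. He showed that the coefficients are close to Gaussian, and that a random perturbation of the source multiplies their correlations by a single factor $Q$. From this he obtained the bit error rate and upper bounds on the extractable information. Compressing measured strings [4] also estimates the entropy from above.

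A security argument needs a bound from below. We ask whether second order statistics can supply one.

### 1.2 The degrees-of-freedom count

Let $S\in\{-1,1\}^n$ be a string of unbiased bits with correlations $\rho_{ij}=\mathbb E S_iS_j$. The fractional Hamming distance between $S$ and an independent copy $S'$ is $\frac12-\frac1{2n}\sum_iS_iS_i'$. Its variance is $\sum_{i,j}\rho_{ij}^2/(4n^2)$. For $N$ independent bits the variance would be $1/(4N)$. Equating the two defines Daugman's count [5],

$$N=\frac{n^2}{\sum_{i,j}\rho_{ij}^2}.\tag{1}$$

This number is easy to measure, and it is commonly reported as the entropy of the string. It is the origin of the figure of about 245 bits for an iris [6]. It has been used for optical PUFs since [1]; see [7] for a recent example.

In general this practice is unsound. The nonempty parities of $d$ fair bits have $N=2^d-1$ and entropy $d$. The weakness has been noticed in biometrics [8], and pair statistics alone are known to guarantee only logarithmic entropy [9, 10]. Daugman [11] discussed the entropy of iris codes through a fitted Markov model. We know of no earlier proof that the count is safe for an arbitrary Gaussian covariance.

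Two known methods do give lower bounds for the signs of a Gaussian vector with correlation matrix $C$. The Brascamp–Lieb inequality, in the form of [12], gives min-entropy at least $n/\|C\|$. This never exceeds $N$ and can be of order $\sqrt N$. Bussgang linearization, used for one-bit receivers [13], yields only $0.73$ bit per coefficient even when the coefficients are independent.

### 1.3 Contributions and outline of this paper

Section 2 defines the Gaussian model. It also recalls a known expression for information as the energy of a drift [14, 15]. Lehec [15] compared such a drift with its projections in order to prove Brascamp–Lieb inequalities. We test it against the sum of the drifts of the individual bits, which reduces the problem to an inequality for two bits. The results are as follows.

- In Section 3 we prove $H(S)\ge N$ for the signs of any centred Gaussian vector, and we determine the cases of equality.
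- In Section 4.1 we prove $\mathbf I(S;\hat G)\ge N[1-h(\delta)]$. Here $\hat G$ is the unquantized vector after the Gaussian perturbation (4), and $\delta$ is the sign error rate.
- In Section 4.2 we give a weaker bound for a Gaussian source with arbitrary bit errors.
- In Section 4.3 we show that in the Gaussian model, for large $N$, one measurement yields a key of almost $N[1-h(\delta)]$ bits. The error is $e^{-c\sqrt N}$.
- In Section 5 we carry the entropy and mutual information bounds over to the random phase model, for wide filters of fixed shape and overlap and without detector noise. We also give two examples that mark the limits of the count.

We do not treat the selection of robust coefficients by a threshold. The attacker is assumed to know the source distribution and the helper data, but to have no measurement of the token.

## 2 The Gaussian model

### 2.1 Definitions

Let $G=(G_1,\dots,G_n)$ be a centred Gaussian vector, and put $S_i=\operatorname{sign}G_i$. Rescaling a coefficient does not change its sign, so we take the covariance matrix $C$ to have unit diagonal. It is otherwise arbitrary and may be singular. The arcsine law gives

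$$\rho_{ij}=\tfrac2\pi\arcsin C_{ij}.\tag{2}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\rho$ is a convex combination of entrywise powers of $C$, so Schur's theorem gives $\|\rho\|\le\|C\|$. Also $\|\rho\|_F^2\le n\|\rho\|$ and $\|C\|_F\le\frac\pi2\|\rho\|_F$. Hence

$$N\ge \frac n{\|C\|}\ge\frac2\pi\sqrt N.\tag{3}$$

The perturbed coefficients and the probability of a sign error are

$$\hat G=QG+\sqrt{1-Q^2}\,G^\circ,\qquad \delta=\frac{\arccos Q}\pi.\tag{4}$$

Here $0\le Q\le1$ and $G^\circ$ is an independent copy of $G$. This is the Gaussian description of a source perturbation used in [3].

The entropy $H$, the mutual information $\mathbf I$ and the binary entropy function $h$ are measured in bits. If two $n$-bit strings differ on average in a fraction at most $p\le\frac12$ of their positions, then Fano's inequality and concavity give

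$$H(S\mid S')\le n\,h(p).\tag{5}$$

### 2.2 Revealing the source gradually

Write $G_i=\langle v_i,X\rangle$, where the $v_i$ are unit vectors spanning $\mathbb R^d$ and $X$ is standard Gaussian. Realize $X$ as the endpoint $B_1$ of a Brownian motion $B_t$. For $Q>0$ we may take $\hat G_i=\langle v_i,B_{Q^2}\rangle/Q$. Thus $\mathbf I(S;\hat G)=\mathbf I(S;B_{Q^2})$.

Define the drift $u_t=\mathbb E[X-B_t\mid B_t,S]/(1-t)$. Then

$$2\ln2\cdot\mathbf I(S;B_T)=\int_0^T\mathbb E|u_t|^2\,dt,\qquad 0\le T\le1.\tag{6}$$

To see this, note that $B_t$ is an observation of $X$ in Gaussian noise, with signal to noise ratio $t/(1-t)$. By [14], the derivative of mutual information (in nats) with respect to this ratio is half the minimum mean square error. Apply this to both terms of

$$\mathbf I(S;B_t)=\mathbf I(X;B_t)-\mathbf I(X;B_t\mid S).$$

The two errors differ by $(1-t)^2\,\mathbb E|u_t|^2$, which gives (6) for $T<1$. The case $T=1$ follows because $\mathbf I(S;B_t)\to H(S)$.

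If a vector $W_t$ is a function of $(B_t,S)$, then

$$\mathbb E\langle u_t,W_t\rangle=\frac{\mathbb E\langle X-B_t,W_t\rangle}{1-t}.\tag{7}$$

By Cauchy–Schwarz, each such test vector gives a lower bound on (6). We will use sums of single-bit terms, whose norms involve only pairs of bits.

## 3 Entropy of the binarized coefficients

### 3.1 The drift of one bit

Fix $0<t<1$ and let $\Phi$ be the standard normal distribution function. Put

$$\tau_i=\frac{\langle v_i,B_t\rangle}{\sqrt{1-t}},\qquad \tilde S_i=S_i-\mathbb E[S_i\mid B_t],\qquad \psi=\frac{\Phi'}{\Phi(1-\Phi)}.$$

Given $B_t$, the bit $S_i$ equals $1$ with probability $\Phi(\tau_i)$. The formula for the mean of a truncated Gaussian shows that the drift belonging to this bit alone is $U_iv_i$, where

$$U_i=\frac{\mathbb E[\langle v_i,X-B_t\rangle\mid B_t,S_i]}{1-t}=\frac{\psi(\tau_i)\,\tilde S_i}{2\sqrt{1-t}}.$$

Let $\iota(T)=\mathbf I(S_i;B_T)$. It does not depend on $i$, and $\iota(1)=1$. From (7), and from (6) for a single bit, we get

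$$\mathbb E\langle u_t,U_iv_i\rangle=\mathbb EU_i^2,\qquad \int_0^T\mathbb EU_i^2\,dt=2\ln2\cdot\iota(T).\tag{8}$$

### 3.2 The overlap of two drifts

For two coefficients with correlation $c=C_{ij}$, define

$$J(c)=\int_0^1\mathbb E[U_iU_j]\,dt,\qquad D_t(c)=\arcsin c-\arcsin tc,\qquad L(c)=\int_0^1\frac{D_t(c)}{1-t}\,dt.$$

Applying (2) to two continuations of the Brownian motion that are independent after time $t$ gives

$$\mathbb E[\tilde S_i\tilde S_j]=\tfrac2\pi D_t(c).\tag{9}$$

**Lemma 1.** *For $|c|\le1$ we have $c\,J(c)\le2\ln2\cdot\left(\frac2\pi\arcsin c\right)^2$. Equality holds only for $c\in\{-1,0,1\}$.*

*Proof.* The function $J$ is odd and $J(1)=2\ln2$, so we may assume $0<c<1$.

Let $p_r$ be the standard bivariate normal density with correlation $r$. Plackett's identity [16] says that $p_r$ is the $r$-derivative of the corresponding distribution function. Hence the conditional covariance of the events $S_i=1$ and $S_j=1$, given $B_t$, is

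$$K=\int_0^cp_r(\tau_i,\tau_j)\,dr\ \ge0.$$

In this notation

$$(1-t)\,\mathbb E[U_iU_j]=\mathbb E[\psi(\tau_i)\psi(\tau_j)K]\le\mathbb E[\psi(\tau_i)^2K],\qquad \mathbb EK=\frac{D_t(c)}{2\pi}.\tag{10}$$

The inequality uses $xy\le(x^2+y^2)/2$ and the symmetry between $i$ and $j$.

We next bound $\psi$. Plackett's identity also gives $\Phi(\tau)(1-\Phi(\tau))=\int_0^1p_r(\tau,\tau)\,dr$. With the substitution $r=(1-y^2)/(1+y^2)$ this becomes

$$\frac1{\psi(\tau)}=\sqrt{\frac2\pi}\int_0^1\frac{e^{-\tau^2y^2/2}}{1+y^2}\,dy.$$

The right side is largest at $\tau=0$. The weight $(1+y^2)^{-1}$ on $[0,1]$ and the weight $e^{-4y^2/\pi}$ on $[0,\infty)$ both have mass $\pi/4$. The first is the larger on $[0,1]$, and $e^{-\tau^2y^2/2}$ decreases in $y$. Replacing the first weight by the second therefore does not increase the integral. These two observations give

$$\frac8\pi\le\psi(\tau)^2\le\frac8\pi+\tau^2.\tag{11}$$

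Each side of (11) yields an upper bound on $J$.

For the first, put $V=\Phi(\tau_i)(1-\Phi(\tau_i))$, which is the value of $K$ at $c=1$. The covariance of two indicators is at most the variance of either, so $K\le V$. Thus $\psi(\tau_i)^2K\le\psi(\tau_i)^2V-\frac8\pi(V-K)$. Integrating (10) gives

$$J(c)\le2\ln2-\frac4{\pi^2}\,[L(1)-L(c)].\tag{12}$$

For the second, weight the law of $(\tau_i,\tau_j)$ by $p_r$ and normalize. The result is centred Gaussian with inverse covariance $\frac{1-t}t\Sigma_c^{-1}+\Sigma_r^{-1}$, where $\Sigma_r$ is the $2\times2$ correlation matrix with off-diagonal entry $r$. Both $\Sigma_c^{-1}$ and $\Sigma_r^{-1}$ dominate the projection on the first coordinate. The weighted variance of $\tau_i$ is therefore at most $t$. It follows that $\mathbb E[\tau_i^2K]\le t\,\mathbb EK$, and

$$J(c)\le\frac1{2\pi}\int_0^1\Big(\frac8\pi+t\Big)\frac{D_t(c)}{1-t}\,dt.\tag{13}$$

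What remains is calculus in one variable. Write $c=\cos\theta$. Appendix A derives the strict inequality from (12) when $0<\theta\le\frac15$. Appendix B derives it from (13) when $\frac15\le\theta<\frac\pi2$. ∎

### 3.3 The entropy bound

**Theorem 1.** *For the signs of any centred Gaussian vector with nonzero variances,*

$$H(S)\ge N.$$

*Equality holds exactly when $S$ consists, up to fixed signs, of independent bits that are all repeated equally often.*

*Proof.* Take $W_t=\sum_iU_iv_i$. By (8) and Lemma 1,

$$\int_0^T\mathbb E\langle u_t,W_t\rangle\,dt=2\ln2\cdot n\,\iota(T),$$

$$\int_0^T\mathbb E|W_t|^2dt\le\int_0^1\mathbb E|W_t|^2dt=\sum_{i,j}C_{ij}J(C_{ij})\le2\ln2\cdot\frac{n^2}N.$$

Cauchy–Schwarz and (6) give

$$\mathbf I(S;B_T)\ge N\,\iota(T)^2.\tag{14}$$

At $T=1$ this is the stated bound.

Equality forces every $C_{ij}$ to lie in $\{-1,0,1\}$. The bits then form independent groups of copies, of sizes $n_1,\dots,n_d$. In that case $H(S)=d$ and $N=n^2/\sum_l n_l^2$. These agree exactly when the sizes are equal. ∎

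## 4 Perturbed measurements

### 4.1 Mutual information

The mutual information $\mathbf I(S;\hat G)$ is the secret key capacity per token when the enrolling party holds $S$ and the verifier holds $\hat G$ [17]. We show that it is at least the capacity of $N$ independent binary symmetric channels with the same error rate.

**Theorem 2.** *In the Gaussian model with perturbation (4), for every $C$ and every $Q\in[0,1]$,*

$$\mathbf I(S;\hat G)\ge N\,[1-h(\delta)].$$

*Proof.* We use two standard power series. Put

$$\omega_l=4^{-l}\binom{2l}l,\qquad d_l=\frac1{(l+1)(2l+1)\omega_l},\qquad g_l=(l+1)\omega_l^2.$$

Then

$$\frac{\arcsin^2c}{c}=\sum_{l\ge0}d_lc^{2l+1},\qquad D_t(c)=\sum_{l\ge0}g_l(1-t^{2l+1})\,d_lc^{2l+1}.\tag{15}$$

The $g_l$ decrease, with

$$g_0=1,\quad g_1=\tfrac12,\quad g_2=\tfrac{27}{64},\quad g_3=\tfrac{25}{64},\qquad \frac{g_{l+1}}{g_l}=1-\frac{3l+2}{4(l+1)^3}.\tag{16}$$

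Take the test vector $W_t=\sum_i\tilde S_iv_i$. We have $\mathbb E[\langle v_i,X-B_t\rangle\mid G_i]=(1-t)G_i$, so (7) gives $\mathbb E\langle u_t,W_t\rangle=n\sqrt{2/\pi}$. The norm of $W_t$ is given by (9). Cauchy–Schwarz at each time yields

$$\ln2\cdot\mathbf I(S;\hat G)\ge\frac{2N}{\pi^2}\int_0^{Q^2}\frac{dt}{\Lambda(t)},\qquad \Lambda(t)=\frac{\sum_{i,j}C_{ij}D_t(C_{ij})}{\sum_{i,j}\arcsin^2C_{ij}}.\tag{17}$$

By (15), $\Lambda$ is a convex combination of the functions $g_l(1-t^{2l+1})$. Put $s=\sqrt{1-Q^2}=\sin\pi\delta$. The case $Q=0$ is trivial, and we divide the rest into three ranges.

**Strong perturbations: $s\ge\frac13$.** Consider the average of $g_l(1+t+\dots+t^{2l})$ over $[0,Q^2]$. For $l=0,1,2$ it is at most the average over $[0,1]$, which equals $1$, $\frac{11}{12}$ and $\frac{1233}{1280}$ respectively. For $l\ge3$ it is at most $\frac{25}{64}\cdot\frac98\ln9<1$, because $Q^2\le\frac89$. Hence

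$$\int_0^{Q^2}\frac{\Lambda(t)}{1-t}\,dt\le Q^2.$$

Since $\int_0^{Q^2}(1-t)^{-1/2}dt=2(1-s)$, Cauchy–Schwarz gives

$$\int_0^{Q^2}\frac{dt}{\Lambda(t)}\ge4\,\frac{1-s}{1+s}=4\tan^2\frac{\pi r}4,\qquad r=1-2\delta.\tag{18}$$

Using $\tan^2y\ge y^2+\frac23y^4$, we find that the bound (17) is at least $N(\frac12r^2+\frac{\pi^2}{48}r^4)$. On the other hand,

$$\ln2\cdot[1-h(\delta)]=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)}\le\tfrac12r^2+(\ln2-\tfrac12)r^4.$$

The claim follows because $\pi^2/48>\ln2-\frac12$.

**Moderate perturbations: $s\le\frac13$ and $\delta\ge0.028$.** By (16), $g_l(1-0.6^{2l+1})\le0.4$ for every $l$. Thus $\Lambda(0.6)\le0.4$.

The derivative of $c\,D_{\cos\beta}(c)$ with respect to $\beta$ is $c^2\sin\beta/\sqrt{1-c^2+c^2\sin^2\beta}$. This is nondecreasing on $(0,\frac\pi2]$. Hence $\Lambda(\cos\beta)$ is convex in $\beta$, and it vanishes at $\beta=0$. The ratio $\arccos t/\sqrt{1-t}$ decreases in $t$. For $t\ge\frac89$ we therefore have

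$$\Lambda(t)\le0.4\,\frac{\arccos t}{\arccos0.6}\le\frac{1.2\arccos\frac89}{\arccos0.6}\sqrt{1-t}\le0.616\sqrt{1-t}.$$

We use (18) up to $t=\frac89$ and this estimate beyond it. With $s\le\pi\delta$ we obtain

$$\frac{\ln2\cdot\mathbf I(S;\hat G)}N\ge\frac4{\pi^2}\Big(1+\frac{1/3-s}{0.616}\Big)\ge0.624-2.07\,\delta.$$

In this range $\delta\in[0.028,0.11]$. The concave function $h(\delta)\ln2-2.07\delta$ exceeds $0.0697$ at both endpoints, while $\ln2-0.624<0.0692$. This proves the claim.

**Weak perturbations: $\delta\le0.028$.** Here we use (14). The variance of $\tau_i$ is $t/(1-t)$. With $Z$ standard Gaussian, (11) gives

$$\mathbb EU_i^2=\frac{\mathbb E[\Phi'(\tau_i)\psi(\tau_i)]}{1-t}=\frac{\mathbb E\,\psi(\sqrt t\,Z)}{\sqrt{2\pi(1-t)}}\le\frac{\sqrt{8/\pi+1}}{\sqrt{2\pi(1-t)}}.$$

Integrating over $[Q^2,1]$ and using (8), we get $1-\iota(Q^2)\le1.084\,s\le3.41\,\delta$. It remains to show $(1-3.41\delta)^2\ge1-h(\delta)$. For $\delta>0$ this reads

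$$h(\delta)/\delta+3.41^2\,\delta\ge6.82.$$

The derivative of $h(\delta)/\delta$ is $\delta^{-2}\log_2(1-\delta)\le-1/\delta$, so the left side decreases on $(0,0.028]$. At $\delta=0.028$ it exceeds $6.9$. ∎

The bound is sharp at both ends of the noise range. At $Q=1$ it is Theorem 1. For small $Q$, let the $v_i$ become equidistributed on the sphere of $\mathbb R^d$. Then $N\to\frac{\pi^2}4d\,(1+O(1/d))$, while $\mathbf I(S;\hat G)\le-\frac d2\log_2(1-Q^2)$. The ratio of the two sides in Theorem 2 tends to $1$ as $d\to\infty$ and $Q\to0$.

### 4.2 Arbitrary bit errors

A weaker bound holds without any model for the noise.

**Corollary 1.** *Let $S$ be as in Theorem 1. Let $\hat S$ be any string, jointly distributed with $S$, whose average bit error rate is $\delta\in(0,\frac12]$. Then*

$$\mathbf I(S;\hat S)\ge N\big(1-\sqrt{h(\delta)}\big)^2.$$

*Proof.* Form a new string by taking bit $i$ a total of $m_i$ times. For every real $y$, Theorem 1 shows that its entropy is at least

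$$2y\sum_im_i-y^2\sum_{i,j}m_im_j\rho_{ij}^2.$$

Choose the $m_i$ independently, Poisson with mean $\mu N/n$, and put $y=1/(1+\mu)$. The displayed expression then has mean $\mu N/(1+\mu)$. By Fano's inequality and concavity, the entropy of the new string given $\hat S$ has mean at most $\mu Nh(\delta)$. Hence

$$\mathbf I(S;\hat S)\ge N\Big[\frac\mu{1+\mu}-\mu h(\delta)\Big].$$

Take $\mu=h(\delta)^{-1/2}-1$. ∎

As an illustration, take the values $N=448$ and $\delta=0.122$ reported in [7]. For a Gaussian source with these parameters, Theorem 2 gives 208 bits and Corollary 1 gives 32 bits.

### 4.3 Keys from a single measurement

Capacity refers to many independent tokens, whereas a key is made from one. We bridge the gap with a Gaussian version of the blowing-up argument of [18].

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds in the Gaussian model with perturbation (4), for all $C$ and $Q$ with $N\ge N_0$.*

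*(a) Any set of at most $2^{(1-\varepsilon)N}$ strings contains $S$ with probability at most $e^{-c\sqrt N}$.*

*(b) From $S$ and a public random seed one can compute helper data and a key of at least $[1-h(\delta)-\varepsilon]N$ bits. The key can be recovered from $\hat G$ and the public data, except with probability $e^{-c\sqrt N}$. Jointly with the public data, it is within statistical distance $e^{-c\sqrt N}$ of an independent uniform string.*

The scheme in (b) depends on $C$ and $Q$, and we make no claim about its running time.

*Proof.* **Shortening the string.** Sample $m=\lceil4N/\varepsilon\rceil\le5N/\varepsilon$ positions with replacement. The count $N'$ of the sampled string satisfies $\mathbb E[1/N']\le1/N+1/m$. Fix a sample with $N'\ge(1-\varepsilon/4)N$. From now on $S$, $G$, $\hat G$ and $C$ refer to these $m$ positions.

Choose $\gamma\in(0,\frac1{12})$ with $h(2\gamma)+h(6\gamma)+4\gamma\le\varepsilon^2/10$, and put

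$$\eta=\exp\Big(-\frac{\gamma^4m}{2\|C\|}\Big).$$

By (3), $\eta\le\exp(-\gamma^4\sqrt{N'}/\pi)$. We may therefore assume $\eta<\gamma/4$.

Let $f$ have Lipschitz constant $1/(\gamma\sqrt m)$. By Gaussian concentration, $f(G)$ exceeds its mean by $\gamma$ with probability at most $\eta$, and likewise for falling below it. In particular,

$$\Pr[f\le y]>\eta\quad\Longrightarrow\quad\mathbb Ef\le y+\gamma.\tag{19}$$

The same holds for $f(\hat G)$, and for $f(G)$ conditionally on $\hat G$.

For a nonempty list $\mathcal L$ of strings, define

$$f_{\mathcal L}(g)=\frac1{\gamma m}\min_{z\in\mathcal L}\sum_i(-z_ig_i)_+,\qquad f_0(g)=\frac1m\sum_i\Big(1-\frac{|g_i|}\gamma\Big)_+.$$

Both have the required Lipschitz constant, and $\mathbb Ef_0(G)\le\gamma$. We have $f_{\mathcal L}(G)=0$ whenever $S\in\mathcal L$. The fractional Hamming distance from $S$ to $\mathcal L$ is at most $f_{\mathcal L}(G)+f_0(G)$.

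**Short lists are unlikely.** Suppose $\Pr[S\in\mathcal L]>\eta$. By (19), the mean distance from $S$ to $\mathcal L$ is at most $2\gamma$. Applying (5) to the nearest element of the list gives

$$H(S)\le\log_2|\mathcal L|+m\,h(2\gamma).\tag{20}$$

We have $H(S)\ge(1-\varepsilon/4)N$ by Theorem 1, and $mh(2\gamma)\le\varepsilon N/2$. Restricting a set of strings to the sampled positions now proves (a).

Put $\kappa_1=H(S)-mh(2\gamma)$. Fewer than $2^{\kappa_1}$ strings have probability above $2^{-\kappa_1}$. By (20), their total probability is at most $\eta$.

**The verifier has a short list.** Put $\kappa=H(S\mid\hat G)+\gamma m$ and

$$F(\hat G)=\min_{1\le|\mathcal L|\le2^\kappa}\mathbb E[f_{\mathcal L}(G)\mid\hat G].$$

The vector $G-Q\hat G$ is independent of $\hat G$, so $F$ also has the required Lipschitz constant.

Consider the list $\{z:\Pr[S=z\mid\hat G]\ge2^{-\kappa}\}$. By Markov's inequality it contains $S$ with probability at least $\gamma/(1+\gamma)\ge\gamma/2$. Hence, with probability at least $\gamma/4$ over $\hat G$, its conditional probability is at least $\gamma/4$. For these $\hat G$, (19) gives $F\le\gamma$. A second use of (19) gives $\mathbb EF\le2\gamma$.

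Let $\mathcal L$ be the minimizing list. Outside an event of probability $3\eta$ we have $F\le3\gamma$, $f_{\mathcal L}(G)\le4\gamma$ and $f_0(G)\le2\gamma$. Then $S$ lies within distance $6\gamma$ of $\mathcal L$. The verifier thus has at most $2^{\kappa_2}$ candidates, where $\kappa_2=\kappa+mh(6\gamma)$.

**Hashing.** Apply a uniformly random binary linear map to $S$, with $\lfloor\kappa_1-2\gamma m\rfloor$ output bits. Publish the map and the first $\lceil\kappa_2+\gamma m\rceil$ bits. The remaining bits are the key.

The published bits identify $S$ among the candidates, except with total probability $3\eta+2^{-\gamma m}$. By the leftover hash lemma [19], the whole output is within $\eta+2^{-\gamma m}$ of uniform, given the map. The key length is at least

$$\mathbf I(S;\hat G)-m\,[h(2\gamma)+h(6\gamma)+4\gamma]-2.$$

By Theorem 2 this is at least $[1-h(\delta)-\frac34\varepsilon]N-2$. This proves (b) for large $N$. If the requested length is not positive, there is nothing to prove. ∎

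## 5 The random phase model

### 5.1 Wide Gabor filters

Gabor coefficients of real speckle are not exactly Gaussian. Replacing them by Gaussians is harmless for an upper bound on entropy, but a lower bound needs a proof.

We use the model of [3] in rescaled coordinates. Source positions are measured in wavelengths. Detector positions are measured in units of $z/2\pi$, where $z$ is the distance to the detector. After the Fresnel phases are absorbed, the intensity is proportional to

$$I(\vec x)=\Big|\sum_{\vec a\in\Omega}\alpha_{\vec a}\,e^{i\vec a\cdot\vec x}\Big|^2,\qquad \alpha_{\vec a}=e^{i\varphi_{\vec a}},\qquad \Omega=\{\vec a\in\mathbb Z^2:|\vec a|<R\}.$$

The phases are independent and uniform. The speckle size is $M=1/R$. The coefficients are $G_i=\int\Gamma_iI\,d^2x$, with

$$\Gamma_i(\vec x)=\frac{\sin\vec k_i\cdot(\vec x-\vec x_i)}{2\pi w^2}\exp\Big[-\frac{|\vec x-\vec x_i|^2}{2w^2}\Big].$$

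The perturbed coefficients $\hat G_i$ arise by adding to the phases independent shifts $\xi_{\vec a}$, uniform on $[-q,q]$. Put $Q=(\sin q/q)^2$, with $Q=1$ at $q=0$, and put $\delta=\pi^{-1}\arccos Q$.

Reflecting the pattern in $\vec x_i$ preserves its law and reverses $G_i$. The bits are therefore unbiased. We define $N$ by (1), using their true correlations.

**Theorem 4.** *For every $A\ge1$ and $\varepsilon>0$ there is an $A'$ with the following property. Suppose that*

- *the filter width satisfies $A'M\le w\le1$;*
- *the centres lie on a square grid of spacing at least $w/A$ inside $[0,\pi]^2$;*
- *there are at most two filters per centre, and $1/A\le w|\vec k_i|\le A$.*

*Then in the random phase model, for every $q\in[0,\pi]$,*

$$H(S)\ge(1-\varepsilon)N,\qquad \mathbf I(S;\hat G)\ge[1-h(\delta)-\varepsilon]N.$$

The required ratio $w/M$ does not grow with the size of the image.

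*Proof.* Normalize the coefficients to unit variance, and let $C$ be their covariance. Below, $o(\cdot)$ refers to $M/w\to0$ with $A$ fixed, uniformly in all other parameters.

Appendix C shows that $\|C\|=O(1)$. It also couples $(G,\hat G)$ to a Gaussian pair $(G',\hat G')$ of the form (4), with the same $C$ and $Q$, such that

$$\mathbb E|G-G'|^2+\mathbb E|\hat G-\hat G'|^2\le n\nu,\qquad \nu=O(M/w).\tag{21}$$

For any $\gamma>0$, the signs of $G_i$ and $G_i'$ differ with probability at most $\gamma+\mathbb E(G_i-G'_i)^2/\gamma^2$. Hence the strings $S$ and $S'$ differ on average in $o(n)$ positions. By (5),

$$\mathbf I(S;\hat G)\ge\mathbf I(S';\hat G)-o(n).$$

To replace $\hat G$ by $\hat G'$ we add smoothing noise, in the spirit of [20]. Let $Y=\hat G'+\nu^{1/4}Z$, with $Z$ an independent standard Gaussian vector. The Gaussian channel bound gives

$$\mathbf I(S';Y\mid\hat G)\le\mathbf I(\hat G';Y\mid\hat G)\le\frac{\mathbb E|\hat G'-\hat G|^2}{2\ln2\cdot\sqrt\nu}=o(n).$$

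Thus $\mathbf I(S';\hat G)\ge\mathbf I(S';Y)-o(n)$.

Next draw $\hat G''$ afresh from the conditional law of $\hat G'$ given $Y$, and put $G''=G'+Q(\hat G''-\hat G')$. The pair $(G'',\hat G'')$ has the law of $(G',\hat G')$, and $\mathbb E|G''-G'|^2\le2n\sqrt\nu$. Writing $S''$ for the signs of $G''$, we get

$$H(S'\mid Y)=H(S'\mid Y,\hat G'')\le H(S''\mid\hat G'')+H(S'\mid S'')=H(S'\mid\hat G')+o(n).$$

Together these estimates give $\mathbf I(S;\hat G)\ge\mathbf I(S';\hat G')-o(n)$. Let $N'$ be the count of $S'$. By (3) we have $n=O(N')$, so Theorem 2 gives

$$\mathbf I(S;\hat G)\ge N'\,[1-h(\delta)-o(1)].$$

It remains to compare the two counts. Let $\rho'$ be the correlation matrix of $S'$. We have $\|\rho'\|=O(1)$ and $\|\rho'\|_F\ge\sqrt n$. By the triangle inequality in $L^2$,

$$\sqrt{\operatorname{tr}\rho\rho'}=\big(\mathbb E|\rho'^{1/2}S|^2\big)^{1/2}\ge\|\rho'\|_F-\big(\|\rho'\|\,\mathbb E|S-S'|^2\big)^{1/2}=(1-o(1))\|\rho'\|_F.$$

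Cauchy–Schwarz now gives $\|\rho\|_F\ge(1-o(1))\|\rho'\|_F$, so $N\le(1+o(1))N'$. This proves the second bound. The first is the case $q=0$. ∎

### 5.2 Where the count fails

**Sparse sources.** Let the source consist of $d$ cells whose nonzero differences are all distinct. In the limit of large width, a Gabor filter at the origin tuned to $\vec a-\vec b$ measures a multiple of $\sin(\varphi_{\vec a}-\varphi_{\vec b})$. The $\binom d2$ signs are unbiased and pairwise independent, so $N=\binom d2$.

These signs are determined by the order of the phases modulo $\pi$ and by the half circle in which each phase lies. Hence

$$H(S)\le d+\log_2d!=O(\sqrt N\log N).$$

Some hypothesis on the source is therefore needed, even for speckle.

**Plain min-entropy.** Let $G_i=n^{-1/4}X_0+(1-n^{-1/2})^{1/2}X_i$, with $X_0,\dots,X_n$ independent standard Gaussians. Then $n/2\le N\le n$, and $\|C\|$ is of order $\sqrt n$.

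If $X_0\ge n^{1/4}\sqrt{2\ln n}$, all bits are positive with conditional probability at least $\frac12$. The min-entropy is therefore only $O(\sqrt N\log N)$.

If $X_0\ge2n^{1/4}$, at most $n/20$ bits are negative with conditional probability at least $\frac12$. So a set of at most $2^{0.6N}$ strings has probability $e^{-O(\sqrt N)}$. The order $\sqrt N$ in Theorem 3(a) cannot be improved in general.

## 6 Summary

We have studied what pair statistics guarantee about a key formed from signs. For centred, jointly Gaussian coefficients with arbitrary covariance, the results are these.

- The Shannon entropy is at least Daugman's count $N$, and the constant is sharp.
- Under the perturbation (4), a verifier who keeps the unquantized coefficients shares at least $N[1-h(\delta)]$ bits with the enrolled string.
- For large $N$, almost all of this is available as a key from one measurement.

Up to $\varepsilon N$, the first two bounds hold in the random phase model under the conditions of Theorem 4. For other sources, including irises, joint Gaussianity is a modelling assumption that a histogram of Hamming distances cannot verify.

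We do not know whether Theorem 2 remains true when the verifier also keeps only the signs. For that case we have proved only Corollary 1.

## References

[1] R. Pappu, B. Recht, J. Taylor, N. Gershenfeld. Physical one-way functions. *Science* 297 (2002), 2026–2030.

[2] B. Škorić, P. Tuyls, W. Ophey. Robust key extraction from physical uncloneable functions. *ACNS 2005*, 407–422.

[3] B. Škorić. The entropy of keys derived from laser speckle. arXiv:0710.5002 (2007).

[4] T. Ignatenko, G.-J. Schrijen, B. Škorić, P. Tuyls, F. Willems. Estimating the secrecy-rate of physical unclonable functions with the context-tree weighting method. *ISIT 2006*.

[5] J. Daugman. The importance of being random: statistical principles of iris recognition. *Pattern Recognition* 36 (2003), 279–291.

[6] J. Daugman. Understanding biometric entropy and iris capacity: avoiding identity collisions on national scales. arXiv:2308.03189 (2023).

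[7] G. E. Lio et al. Quantifying the sensitivity and unclonability of optical physical unclonable functions. arXiv:2208.02906 (2022).

[8] E. S. Tandogan, H. T. Sencar. Estimating uniqueness of i-vector representation of human voice. arXiv:2008.11985 (2020).

[9] D. Gavinsky, P. Pudlák. On the joint entropy of $d$-wise-independent variables. *Comment. Math. Univ. Carolin.* 57 (2016), 333–343.

[10] B. Albanna, C. Hillar, J. Sohl-Dickstein, M. DeWeese. Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. *Entropy* 19 (2017).

[11] J. Daugman. Information theory and the IrisCode. *IEEE Trans. Inf. Forensics Secur.* 11 (2016), 400–409.

[12] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280 (2015).

[13] A. Mezghani, J. Nossek. Capacity lower bound of MIMO channels with output quantization and correlated noise. 2012.

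[14] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51 (2005).

[15] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[16] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41 (1954).

[17] R. Ahlswede, I. Csiszár. Common randomness in information theory and cryptography I. *IEEE Trans. Inf. Theory* 39 (1993).

[18] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34 (1976).

[19] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. *SIAM J. Comput.* 38 (2008), 97–139.

[20] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62 (2016).

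[21] E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* 361 (2009).

[22] M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25 (2015).

[23] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

## Appendix A. Overlap of two drifts; case $\theta\le\frac15$

Write $D_t(c)=\int_{tc}^c(1-r^2)^{-1/2}dr$ in the definition of $L$. Exchanging the integrals and putting $r=\cos y$ gives

$$L(\cos\theta)=\int_\theta^{\pi/2}\ln\frac{\cos\theta}{\cos\theta-\cos y}\,dy.$$

In particular $L(1)=\frac\pi2\ln2+2\mathsf G<2.921$, where $\mathsf G$ is Catalan's constant.

Factor the denominator as $2\sin\frac{y+\theta}2\sin\frac{y-\theta}2$. After a shift of the variable, the two log-sine integrals depend on $\theta$ only through their limits. Differentiation then gives

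$$-\frac d{d\theta}L(\cos\theta)=\Big(\frac\pi2-\theta\Big)\tan\theta+\ln\frac{1+\sin\theta}{2\sin^2\theta}\ \ge\ \ln\frac1{2\theta^2}.$$

For $0<\theta\le\frac15$ it follows that

$$L(1)-L(\cos\theta)\ge\theta\Big(2\ln\frac1\theta+2-\ln2\Big)\ge4.5\,\theta.\tag{22}$$

We insert this into (12). Since $J(c)\ge0$ and $18/\pi^2>8\ln2/\pi$,

$$cJ(c)\le2\ln2-\frac{18}{\pi^2}\theta<2\ln2\Big(1-\frac{2\theta}\pi\Big)^2.$$

This is the inequality of Lemma 1.

## Appendix B. Overlap of two drifts; case $\theta\ge\frac15$

Let $P(c)$ be the integral in (13). We must show that

$$\Delta(c)=\frac{16\ln2}\pi\,\frac{\arcsin^2c}c-P(c)$$

is positive for $0<c\le c_0=\cos\frac15$.

We first check the endpoint. Since $\int_0^1D_t(c)\,dt=(1-\sqrt{1-c^2})/c$,

$$P(c)=\Big(\frac8\pi+1\Big)L(c)-\frac{1-\sqrt{1-c^2}}c.$$

By (22), $L(c_0)<2.021$, which gives $P(c_0)<6.36$. The first term of $\Delta(c_0)$ exceeds $6.76$. Hence $\Delta(c_0)>0$.

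Let $\mathcal H_k=1+\frac12+\dots+\frac1k$. By (15),

$$\Delta(c)=\sum_{l\ge0}\Big(\frac{16\ln2}\pi-g_lb_l\Big)d_lc^{2l+1},\qquad b_l=\frac8\pi\mathcal H_{2l+1}+\mathcal H_{2l+2}-1.$$

For $l=0,1,2$ we have $g_lb_l<3.07$, while $16\ln2/\pi>3.53$. For $l\ge2$ we have

$$b_{l+1}-b_l\ge\frac{8/\pi+1}{l+2},\qquad b_{l+1}\le\Big(\frac8\pi+1\Big)\mathcal H_{2l+3}\le\Big(\frac8\pi+1\Big)(l+1).$$

Together with (16) this gives

$$\frac{b_l}{b_{l+1}}\le1-\frac1{(l+1)(l+2)}\le1-\frac{3l+2}{4(l+1)^3}=\frac{g_{l+1}}{g_l}.$$

So $g_lb_l$ is nondecreasing from $l=2$ onward.

If all coefficients of $\Delta$ are positive, we are done. Otherwise they are positive up to some index $l_0$ and nonpositive after it. Then $\Delta(c)/c^{2l_0+1}$ is nonincreasing. It is positive at $c_0$, and hence on all of $(0,c_0]$.

## Appendix C. Gaussian coupling for wide filters

We prove $\|C\|=O(1)$ and (21). Implied constants depend only on $A$, and we assume $w\ge6M$.

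**The quadratic forms.** Let $\bar\Gamma_i$ be the periodization of $\Gamma_i$ on the torus $(\mathbb R/2\pi\mathbb Z)^2$, and let $\sigma_i^2$ be the variance of the unnormalized coefficient. The normalized coefficient is $G_i=\alpha^*T_i\alpha$. Here $T_i$ is multiplication by $(2\pi)^2\bar\Gamma_i/\sigma_i$, compressed to the frequencies in $\Omega$. It is Hermitian with zero diagonal. Consequently $C_{ij}=\operatorname{tr}T_iT_j$.

The Fourier transform of $\Gamma_i$ at $\vec p$ has modulus

$$e^{-w^2(k_i^2+p^2)/2}\,\big|\sinh(w^2\vec k_i\cdot\vec p)\big|.$$

This is bounded below on the disc of radius $1/w$ around $2\vec k_i/(w|\vec k_i|)$. The disc contains of order $w^{-2}$ lattice points. Each of them is a difference of two elements of $\Omega$ in order $R^2$ ways. Thus $\sigma_i^{-2}=O(w^2/R^2)$.

The spacing of the centres gives $\sum_i|\bar\Gamma_i|=O(w^{-2})$ pointwise. Also $\int|\bar\Gamma_i|\le1$. The square of a compression is dominated by the compression of the square. For $\Theta=\sum_iT_i^2$ we therefore have

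$$\operatorname{tr}\Theta=n,\qquad \|\Theta\|=O(w^{-4}\cdot w^2/R^2)=O(M^2/w^2).\tag{23}$$

By the same principle and Cauchy–Schwarz,

$$y^{\mathsf T}Cy\le(2\pi)^2|\Omega|\int\Big(\sum_i\frac{y_i\bar\Gamma_i}{\sigma_i}\Big)^2=O(R^2w^{-2})\sum_i\frac{y_i^2}{\sigma_i^2}=O(|y|^2).$$

Hence $\|C\|=O(1)$.

**Integration by parts.** We use Stein's method for Laplace eigenfunctions [21], together with the transport estimate of [22] adapted to singular covariances.

Let $E=\operatorname{diag}(e^{i\xi_{\vec a}})$ and $T_{n+i}=E^*T_iE$. The vector $F=(G,\hat G)$ has components $F_i=\alpha^*T_i\alpha$ for $i\le2n$. Each is an eigenfunction of the Laplacian in $\varphi$, with eigenvalue $-2$. For smooth $f$ it follows that

$$\mathbb E[F_if(F)]=\mathbb E\sum_j\Xi_{ij}\,\partial_jf(F),$$

where

$$\Xi_{ij}=\tfrac12\nabla_\varphi F_i\cdot\nabla_\varphi F_j=\operatorname{Re}\Big[\alpha^*T_iT_j\alpha-\sum_{\vec a}\bar\alpha_{\vec a}^2\,(T_i\alpha)_{\vec a}(T_j\alpha)_{\vec a}\Big].$$

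The mean of $\Xi$ is the covariance $\Sigma$ of $F$. Its diagonal blocks are $C$ and its off-diagonal blocks are $QC$.

We bound the fluctuations of $\Xi$, first conditionally on $\xi$. The first term in the bracket has variance at most $\operatorname{tr}T_i^2T_j^2$. The summands of the second term are centred and orthogonal. Their mean squares are at most $2(T_i^2)_{\vec a\vec a}(T_j^2)_{\vec a\vec a}$. The conditional variances of all entries therefore sum to at most

$$6\operatorname{tr}(\Theta+E^*\Theta E)^2\le24\operatorname{tr}\Theta^2.$$

The conditional mean depends on $\xi$ only in the off-diagonal blocks, where it equals $\operatorname{tr}T_iE^*T_jE$. Changing one $\xi_{\vec a}$ moves this by at most $4[(T_i^2)_{\vec a\vec a}(T_j^2)_{\vec a\vec a}]^{1/2}$. By the Efron–Stein inequality, the two blocks contribute at most $8\operatorname{tr}\Theta^2$. Altogether,

$$\mathbb E\|\Xi-\Sigma\|_F^2\le32\operatorname{tr}\Theta^2\le32\,n\|\Theta\|.\tag{24}$$

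**Transport.** Let $F'$ be centred Gaussian with covariance $\Sigma$, and let $Z$ be standard Gaussian in $\mathbb R^{2n}$. Take $F$, $F'$ and $Z$ independent, and put

$$Y_s=\sqrt s\,F+\sqrt{1-s}\,F'+\zeta Z,\qquad 0\le s\le1.$$

For a smooth test function $f$, integrate by parts in $F$ and $F'$, and then in $Z$. This gives

$$\frac d{ds}\mathbb Ef(Y_s)=\frac12\,\mathbb E\sum_{i,j}(\Xi-\Sigma)_{ij}\,\partial_i\partial_jf(Y_s)=\frac1{2\zeta}\,\mathbb E\big\langle(\Xi-\Sigma)Z,\nabla f(Y_s)\big\rangle.$$

The law of $Y_s$ thus solves the continuity equation with velocity $\mathbb E[(\Xi-\Sigma)Z\mid Y_s]/(2\zeta)$. The quadratic Wasserstein distance between the endpoints is at most the time integral of the $L^2$ norm of the velocity [23, Theorem 8.3.1]. Using (24), and removing $\zeta Z$ at both ends, we obtain

$$\mathcal W_2(F,F')\le2\zeta\sqrt{2n}+\frac{\sqrt{32n\|\Theta\|}}{2\zeta}.$$

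The choice $\zeta=\|\Theta\|^{1/4}$ gives $\mathcal W_2(F,F')^2\le32\,n\sqrt{\|\Theta\|}$. By (23), an optimal coupling satisfies (21).
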